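\documentclass[journal]{IEEEtran}
\usepackage{latexsym,amssymb,amsmath,cite}

\newcommand{\nn}{\nonumber}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\va}{\vec{a}}
\newcommand{\vc}{\vec{c}}
\newcommand{\ve}{\vec{e}}
\newcommand{\vv}{\vec{v}}
\newcommand{\vw}{\vec{w}}
\newcommand{\vx}{\vec{x}}
\newcommand{\vy}{\vec{y}}
\newcommand{\vz}{\vec{z}}
\newcommand{\vl}{\vec{\lambda}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ra}{\rho_{\mathrm{aff}}}
\newcommand{\rc}{\rho_{\mathrm{cvx}}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\defi}{\stackrel{\bigtriangleup}{=}}

\begin{document}
\title{Exact Worst-Case Limits of Mixtures of LMS Filters: The Price of the Convex Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study adaptive mixtures that estimate a desired signal from its past and from the outputs of $k$ least mean squares (LMS) filters running independently with different step sizes. Such mixtures are meant to replace the tuning of the step size. However, their deterministic analyses compare the mixture only with combinations of its own constituents, and comparisons with the optimally tuned filter rest on statistical models. We make the latter comparison for individual sequences, assuming a bounded desired signal and input vectors of norm at most one and arbitrary dimension. For every choice of the $k$ step sizes, we determine the exact asymptotic worst-case ratio between the accumulated squared error of the best mixture and that of the LMS filter whose step size in $(0,1]$ is chosen in hindsight. With optimally placed step sizes, this ratio is $1+\Theta(k^{-2})$ for convex weights computed from past data, and $1+\Theta(e^{-\pi\sqrt{k}})$ without this constraint. We also consider arbitrary deterministic algorithms. For inputs of dimension $d$ and a horizon $n$ that is polynomial in $d$ and at least $d^{1+\gamma}$, with $\gamma>0$ fixed, $\Theta(d\ln^3 n)$ bits of memory are necessary and sufficient for regret $O(\ln^3 n)$ against the best step size. An unconstrained mixture of LMS filters attains this limit.
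\end{abstract}

\IEEEpeerreviewmaketitle

\section{Introduction}
\label{sec:introduction}
The step size of an LMS filter decides how fast the filter adapts and how much noise it passes, and the right value depends on a signal that is not known in advance. A widely used remedy is to run filters with several step sizes in parallel and to combine their outputs adaptively, with convex weights \cite{convex}, or with affine or unconstrained weights \cite{bershad,kozat}. Under a random walk model, the performance of such a mixture has been compared with that of the optimally tuned LMS filter \cite{survey}. Affine weights give a gain in some of these comparisons, while convex weights are often preferred because they are easier to train \cite{survey}. Donmez, Tunc and Kozat \cite{donmez} removed the statistical model from the analysis of the convex mixture of \cite{convex}. They bounded its accumulated squared error by a constant multiple of that of the best convex combination of the two constituents, plus a transient term, for every bounded sequence on which the weight stays away from $0$ and $1$ (see also \cite{ozkan}).

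Nevertheless, a bound of this type does not say whether the mixture has removed the need for tuning, since the best step size is in general not among the constituents. The worst-case analyses of a single LMS filter \cite{cesab,hassibi,rupp} do not answer this question either, because they compare the filter with a fixed weight vector. In online learning, grids of learning rates or discount factors are commonly used to match the best \emph{upper bound} on the loss \cite{metagrad,jacobsen}. Closer to our goal, \cite{llr} matches the regret actually incurred by exponential weights over a range of learning rates, up to logarithmic factors, and \cite{han} studies regret against general families of strategies. These works do not determine how close $k$ filters can come to the loss actually incurred by the best LMS filter, or whether the convex constraint matters.

We answer both questions for individual sequences. For any set of step sizes, we show that the smallest achievable loss ratio equals the value of an explicit approximation problem on the unit circle. The converse holds for every deterministic rule that combines the filter outputs, however nonlinear, and whatever its memory. We then solve the approximation problem up to constant factors in the excess ratio. To come within a factor $1+\epsilon$ of the best step size in $(0,1]$, a convex mixture needs $\Theta(\epsilon^{-1/2})$ filters, whereas an unconstrained mixture needs only $\pi^{-2}\ln^2(1/\epsilon)+O(\ln(1/\epsilon))$. Finally, we prove a memory lower bound for all deterministic algorithms, including variable step size methods and mixtures with coefficient feedback. For horizons between $d^{1+\gamma}$ and a fixed power of the input dimension $d$, it shows that the unconstrained mixture uses the optimal order of memory.

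Our upper bounds combine two classical ideas. The first is that the LMS filter is a feedback loop around a contractive map \cite{rupp}. The second is that resolvents of an operator are well approximated by a few other resolvents, as in rational Krylov methods \cite{druskin}. The rate $e^{-\pi\sqrt{k}}$ originates in the work of Newman \cite{newman} and Ganelius (see \cite{tanaka}) on rational approximation. The main new tool is a converse construction, which forces parallel LMS filters to reproduce an i.i.d.\ sequence with a prescribed distribution, subject only to boundedness and a condition on its second moments.

Section~\ref{sec:problem_description} defines the filters, the mixtures and the performance measure. Section~\ref{sec:deterministic_analysis} contains the results, as four theorems and two lemmas. We close with remarks on their scope.

\section{Problem Description}
\label{sec:problem_description}
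A \emph{signal} consists of input vectors $\vx(t)\in\RR^d$ with $\|\vx(t)\|\leq1$ and desired samples $y(t)$ with $|y(t)|\leq Y$, for $t\geq1$. The bound $Y$ is known, and the dimension $d$ is arbitrary. The LMS filter with step size $\mu\in(0,2)$ starts from $\vw_\mu(1)=\vec{0}$ and computes
\begin{align}
&\hat{y}_\mu(t)=\vw_\mu(t)^T\vx(t),\qquad e_\mu(t)=y(t)-\hat{y}_\mu(t),\nn\\
&\vw_\mu(t+1)=\vw_\mu(t)+\mu e_\mu(t)\vx(t).\label{eq:lms}
\end{align}
The accumulated loss of an estimate $\hat{y}$ and the loss of the best step size in hindsight are
\[
L_n(\hat{y},y)\defi\sum_{t=1}^n(y(t)-\hat{y}(t))^2,\quad
L_n^*\defi\inf_{0<\mu\leq1}L_n(\hat{y}_\mu,y).
\]
An algorithm \emph{achieves the ratio} $\rho\geq 0$ if $L_n(\hat{y},y)\leq\rho L_n^*+o(n)$ on every signal.

A \emph{bank} is a set of $k$ distinct step sizes $\mu_1,\ldots,\mu_k\in(0,2)$. Its output is $\vz(t)\defi[\hat{y}_{\mu_1}(t)\;\cdots\;\hat{y}_{\mu_k}(t)]^T$. A \emph{mixture} is any deterministic (Borel) rule that computes $\hat{y}(t)$ from $\vz(1),\ldots,\vz(t)$ and $y(1),\ldots,y(t-1)$. Thus, a mixture does not see the input vectors and does not modify the filters. Let
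\[
\cA\defi\Big\{\vc\in\RR^k:\sum_jc_j=1\Big\},\quad \Delta\defi\cA\cap[0,1]^k .
\]
A mixture is \emph{convex} if $\hat{y}(t)$ is $\vl(t)^T\vz(t)$ clipped to $[-Y,Y]$, where $\vl(t)\in\Delta$ is computed from the outputs and desired samples before time $t$. The scheme of \cite{convex,donmez} is of this form with $k=2$, apart from where the clipping is done. This difference does not affect our lower bounds for mixtures, since on the signals that prove them all filter outputs eventually lie in $[-Y,Y]$.

To each step size we attach the two parameters
\[
\alpha\defi1-\mu,\qquad s\defi\frac{\mu}{2-\mu}=\frac{1-\alpha}{1+\alpha},
\]
and we write $\alpha_j,s_j$ for those of $\mu_j$. The range $0<\mu\leq1$ corresponds to $0<s\leq1$. For $\mu$ in this range and complex $\zeta$, define
\[
H_j(\zeta)\defi\frac{1-\alpha\zeta}{1-\alpha_j\zeta},\qquad
R_{\mu,\vc}(\zeta)\defi\sum_{j=1}^kc_jH_j(\zeta).
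\]
With $\|\cdot\|_\infty$ denoting the maximum modulus on $|\zeta|=1$, the two quantities that govern our analysis are
\begin{align}
\ra&\defi\sup_{0<\mu\leq1}\;\min_{\vc\in\cA}\|R_{\mu,\vc}\|_\infty^2,\nn\\
\rc&\defi\sup_{0<\mu\leq1}\;\min_{\vc\in\Delta}\|R_{\mu,\vc}\|_\infty^2.\label{eq:rho}
\end{align}
They depend only on the bank. Each minimum is at least $1$, because $R_{\mu,\vc}(0)=1$. On the unit circle, $|H_j|^2$ is monotone in $\mathrm{Re}\,\zeta$, so its maximum is at $\zeta=\pm1$ and
\begin{equation}
\|H_j\|_\infty=\max\left\{\frac{\mu}{\mu_j},\frac{1+s_j}{1+s}\right\}.\label{eq:single}
\end{equation}
Hence $1\leq\ra\leq\rc<\infty$.

We repeatedly use the fact that the functions $1/(1-\beta\zeta)$ with distinct $\beta$ are linearly independent. In particular, $\max_{|\zeta|\leq1/2}|\sum_jc_j/(1-\alpha_j\zeta)|$ is a norm of $\vc$, and it is at most $2\|R_{\mu,\vc}\|_\infty$. Therefore, the minima in \eqref{eq:rho} are attained by vectors that are bounded uniformly in $\mu$.

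\section{A Deterministic Analysis}
\label{sec:deterministic_analysis}
We begin by showing that the ratios in \eqref{eq:rho} are achievable, and then construct signals on which they cannot be improved. After that, we optimize them over the bank. The last theorem compares mixtures with arbitrary deterministic algorithms.\\

\noindent
{\bf Theorem 1:} For every bank, every signal, every $n$, every $\mu\in(0,1]$ and every $\vc\in\cA$,
\begin{equation}
L_n(\vc^T\vz,y)\leq\|R_{\mu,\vc}\|_\infty^2\,L_n(\hat{y}_\mu,y).\label{eq:transfer}
\end{equation}
Moreover, there are a mixture and a convex mixture that satisfy, respectively,
\begin{align}
L_n(\hat{y},y)&\leq\ra L_n^*+O\big(Y^2\ln(n+1)\big),\label{eq:upaff}\\
L_n(\hat{y},y)&\leq\rc L_n^*+O\big(Y^2\sqrt{n}\big),\label{eq:upcvx}
\end{align}
for all signals and all $n$. The implied constants depend only on the bank.\\

For the constant scalar input $x(t)=1$, the LMS filters are time invariant, and $R_{\mu,\vc}$ is the transfer function from $e_\mu$ to the error of the combination. Inequality \eqref{eq:transfer} states that no other input sequence, in any dimension, has a larger gain.\\

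\noindent
{\bf Proof:} Collect the first $n$ samples in vectors $\vy,\ve_\mu\in\RR^n$. Let $G$ be the strictly lower triangular matrix with $G_{t\tau}=\vx(t)^T\vx(\tau)$ for $\tau<t$. Unrolling \eqref{eq:lms} gives $(I+\mu G)\ve_\mu=\vy$. The matrix $I+G+G^T$ is the Gram matrix of the inputs plus the diagonal matrix with entries $1-\|\vx(t)\|^2\geq0$. Hence, for all $\vv$,
\[
\|(I+G)\vv\|^2-\|G\vv\|^2=\vv^T(I+G+G^T)\vv\geq0 ,
\]
so that $T\defi G(I+G)^{-1}$ has $\|T\|\leq1$. Note that $T$ does not depend on the step size. Since $I+\mu G=(I-\alpha T)(I+G)$, and all these matrices commute,
\[
\ve_{\mu_j}=(I-\alpha_jT)^{-1}(I-\alpha T)\ve_\mu=H_j(T)\ve_\mu .
\]
For $\vc\in\cA$, the error of $\vc^T\vz$ is therefore $R_{\mu,\vc}(T)\ve_\mu$. Von Neumann's inequality \cite{vonneumann} states that $\|R(T)\|\leq\|R\|_\infty$ whenever $\|T\|\leq1$ and $R$ is rational with no poles in $|\zeta|\leq1$. This proves \eqref{eq:transfer}.

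The same factorization gives $\vy-\ve_\mu=\mu T(I-\alpha T)^{-1}\vy$, and thus, for all $\mu\in(0,2)$,
\begin{equation}
\|\vy-\ve_\mu\|\leq\frac{\mu}{1-|\alpha|}\|\vy\|=\max\{1,s\}\|\vy\|.\label{eq:energy}
\end{equation}
In particular, $\sum_{t\leq n}\|\vz(t)\|^2\leq\kappa Y^2n$, where $\kappa\defi\sum_j\max\{1,s_j^2\}$.

For \eqref{eq:upaff}, we use the forecaster of \cite{vovk,azoury},
\begin{equation}
\hat{y}(t)=\vz(t)^T\Big(aI+\sum_{\tau\leq t}\vz(\tau)\vz(\tau)^T\Big)^{-1}\sum_{\tau<t}y(\tau)\vz(\tau).\label{eq:vaw}
\end{equation}
For $a>0$, $|y(t)|\leq Y$, arbitrary vectors $\vz(t)$ and every $\vc\in\RR^k$, it satisfies \cite{vovk}
\begin{align}
L_n(\hat{y},y)\leq{}&L_n(\vc^T\vz,y)+a\|\vc\|^2\nn\\
&+Y^2\ln\det\Big(I+\frac1a\sum_{t\leq n}\vz(t)\vz(t)^T\Big).\label{eq:vawbound}
\end{align}
With $a=Y^2$, the last term is at most $kY^2\ln(1+\kappa n/k)$. We insert the minimizer in \eqref{eq:rho}, apply \eqref{eq:transfer} and take the infimum over $\mu$.

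For \eqref{eq:upcvx}, let $\phi_t(v)$ equal $(y(t)-v)^2$ on $[-Y,Y]$, continued by its tangent lines outside. This function is convex, with $|\phi_t'|\leq4Y$. It lies between the squared error of the clipped value of $v$ and that of $v$. We update $\vl(t)$ by projected gradient descent on $\phi_t(\vl^T\vz(t))$ over $\Delta$, with rates $\eta_t=1/(Y^2\sqrt{t})$. On a set of diameter $D$, with gradients $\vec{g}_t$, this method has regret at most $D^2/(2\eta_n)+\sum_t\eta_t\|\vec{g}_t\|^2/2$ \cite{zinkevich}. Here this is at most
\[
Y^2\sqrt{n}+8\sum_{t\leq n}\frac{\|\vz(t)\|^2}{\sqrt{t}}\leq(1+16\kappa)Y^2\sqrt{n},
\]
by summation by parts. Together with \eqref{eq:transfer}, this proves \eqref{eq:upcvx}. $\Box$\\

A sinusoid with a constant input shows that \eqref{eq:transfer} is tight for fixed weights. It gives no lower bound for general mixtures, which can predict a sinusoid from its past. We need signals that have the same second moments but no usable past, and the following lemma provides them.\\

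\noindent
{\bf Lemma 1:} Let $\mu_0,\ldots,\mu_k\in(0,2)$ be distinct. Let $(U,Z_0,\ldots,Z_k)$ be a bounded random vector, put $V_j\defi U-Z_j$, and suppose that the matrix
\begin{equation}
P_{ij}\defi\EE\left[\mu_iV_iZ_j+\mu_jV_jZ_i+\mu_i\mu_jV_iV_j\right]\label{eq:pick}
\end{equation}
is positive definite. Take independent copies of this vector, indexed by $t\geq1$. Then there are $\eta>0$, with $\eta|U|\leq Y$ and $\eta|Z_j|\leq Y$, and a fixed signal segment of length $t_0$ in dimension $d=k+2$ with the following property. With positive probability, the segment extends to an infinite signal on which
\[
y(t_0+t)=\eta U(t),\qquad\hat{y}_{\mu_j}(t_0+t)=\eta Z_j(t)
\]
for all $t\geq1$ and all $0\leq j\leq k$.\\

\noindent
{\bf Proof:} For $i=1,\ldots,k+1$, we present the $i$th unit vector $i$ times, with desired samples $Y,0,\ldots,0$. After this segment, the $i$th entry of $\vw_{\mu_j}$ is $Y\mu_j\alpha_j^{i-1}$. By the Vandermonde determinant, $W\defi[\vw_{\mu_0}\cdots\vw_{\mu_k}]$ has full column rank. Let $\Gamma\defi W^TW$, and let $\Gamma_0\succ0$ be its value at this time.

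Suppose that $\Gamma\succ0$ at some later time, and that a vector $\vv\in\RR^{k+1}$ has $\|\vv\|^2\leq\lambda_{\min}(\Gamma)$. Then $\|W\Gamma^{-1}\vv\|\leq1$. Since $d=k+2$, we can add to $W\Gamma^{-1}\vv$ a vector orthogonal to the columns of $W$, and obtain an input $\vx$ with $\|\vx\|=1$ and $W^T\vx=\vv$. For this input, the filter outputs are the entries of $\vv$.

We apply this with $v_j=\eta Z_j(t)$ and the desired sample $\eta U(t)$. By \eqref{eq:lms}, $\Gamma_{ij}$ increases by $\eta^2$ times the $t$th copy of the bracket in \eqref{eq:pick}. After $t$ such steps, $\Gamma=\Gamma_0+\eta^2\Xi_t$, where $\Xi_t$ is a sum of $t$ i.i.d.\ bounded matrices with mean $P$, and does not depend on $\eta$. Since $\Xi_t/t\to P\succ0$ almost surely, there is an $M$ such that, with positive probability, $\Xi_t\succeq-MI$ for all $t\geq0$. Choose $\eta$ so small that $\eta|U|,\eta|Z_j|\leq Y$ and $\eta^2(M+\sum_jZ_j^2)<\lambda_{\min}(\Gamma_0)$ always hold. On the above event, the construction can be continued forever. $\Box$\\

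\noindent
{\bf Theorem 2:} For every bank, no mixture achieves a ratio smaller than $\ra$, and no convex mixture achieves a ratio smaller than $\rc$. This holds already for signals of dimension $d=k+2$.\\

Theorems 1 and 2 identify the two optimal ratios exactly. In particular, no nonlinear or time-varying processing of the outputs improves on the worst-case ratio of the best fixed affine combination. For example, for $k=1$, \eqref{eq:single} shows that the best choice is $\mu_1=2/3$, with ratio $9/4$.\\

\noindent
{\bf Proof:} The minima in \eqref{eq:rho} equal $1$ when $\mu$ is in the bank, so we fix $\mu_0=\mu\in(0,1]$ outside the bank. Define $H_0\defi1$ and $f(\zeta)\defi(1-\alpha\zeta)/(1-\zeta)$. Direct calculation gives
\begin{equation}
f-H_j=\frac{\mu_j\zeta}{1-\zeta}H_j,\qquad0\leq j\leq k.\label{eq:fh}
\end{equation}
Let $0<r<1$, and let $\nu$ be a probability measure on the circle $|\zeta|=r$ that has full support and is invariant under conjugation. The Gram matrix $\Sigma$ of $f,H_0,\ldots,H_k$ in $L^2(\nu)$ is real and positive definite. Let $(U,V_0,\ldots,V_k)$ be any bounded random vector with second moment matrix $\Sigma$, and put $Z_j=U-V_j$. By \eqref{eq:fh} and $1+2\,\mathrm{Re}\frac{\zeta}{1-\zeta}=\frac{1-r^2}{|1-\zeta|^2}$,
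\begin{equation}
P_{ij}=\mu_i\mu_j\int H_i\overline{H_j}\,\frac{1-r^2}{|1-\zeta|^2}\,d\nu .\label{eq:pos}
\end{equation}
This matrix is positive definite, so Lemma 1 applies. We also have $\EE V_0^2=1$ and, with $\vec{Z}\defi[Z_1\cdots Z_k]^T$,
\begin{align*}
&\EE(U-\vc^T\vec{Z})^2=\int|F_{\vc}|^2d\nu,\\
&F_{\vc}\defi\Big(1-\sum_{j=1}^kc_j\Big)f+R_{\mu,\vc}.
\end{align*}

We now choose $(U,V_0,\ldots,V_k)^T=\sqrt{k+2}\,\Sigma^{1/2}\vec{\xi}$, with $\vec{\xi}$ uniform on the unit sphere of $\RR^{k+2}$. The residual of the linear least squares estimate of $U$ from $\vec{Z}$ has the form $\va^T\vec{\xi}$. Reflecting $\vec{\xi}$ along $\va$ changes the sign of the residual and leaves $\vec{Z}$ unchanged. Hence $\EE[U\,|\,\vec{Z}]$ is linear in $\vec{Z}$.

Feed the mixture the outputs and desired samples of the fixed segment of Lemma 1, followed by $\eta\vec{Z}(t)$ and $\eta U(t)$. Clip its estimate to $[-Y,Y]$, which can only lower its loss. Let $\cC=\RR^k$ for a general mixture and $\cC=\Delta$ for a convex one. Given the past, the expected loss in each step is at least $\eta^2m(\nu)$, where
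\[
m(\nu)\defi\min_{\vc\in\cC}\int|F_{\vc}|^2d\nu .
\]
For a general mixture, this follows from the linearity of the conditional mean. For a convex mixture, it holds because $\vl(t)$ is determined by the past. By the strong law for bounded martingale differences, almost surely $\liminf_n L_n(\hat{y},y)/n\geq\eta^2m(\nu)$, while the average of $\eta^2V_0(t)^2$ tends to $\eta^2$. Some such outcome lies in the event of Lemma 1. It gives an individual signal with
\[
\liminf_{n\to\infty}\frac{L_n(\hat{y},y)}{n}\geq\eta^2m(\nu),\quad
\lim_{n\to\infty}\frac{L_n(\hat{y}_\mu,y)}{n}=\eta^2 .
\]
Thus, every achievable ratio is at least $m(\nu)$.

It remains to optimize $\nu$ and $r$. Our two restrictions on $\nu$ do not change $\sup_\nu m(\nu)$. Indeed, $|F_{\vc}|$ is invariant under conjugation, and we may mix $\nu$ with an arbitrarily small multiple of the uniform measure. The integral is convex and continuous in $\vc$, and it is affine and continuous on the weakly compact set of probability measures. The minimax theorem \cite{sion} therefore gives
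\[
\sup_\nu m(\nu)=\min_{\vc\in\cC}\max_{|\zeta|\leq r}|F_{\vc}(\zeta)|^2 .
\]
As $r\uparrow1$, the right side increases to a limit $m\leq\|H_1\|_\infty^2$. The sets $\{\vc\in\cC:|F_{\vc}|^2\leq m\text{ on }|\zeta|\leq r\}$ are nonempty and nested. They are compact, since the functions $f-H_j$ are linearly independent. Hence some $\vc\in\cC$ has $|F_{\vc}|^2\leq m$ in the whole open unit disk. As $f$ has a pole at $\zeta=1$, this forces $\sum_jc_j=1$, and then $\|R_{\mu,\vc}\|_\infty^2\leq m$. Taking the supremum over $\mu$ completes the proof. $\Box$\\

We next determine how the two ratios decrease when the step sizes are placed optimally.\\

\noindent
{\bf Theorem 3:} There is an absolute constant $C$ such that, for all $k\geq1$,
\begin{align}
1+\frac{1}{8k^2}&\leq\inf\rc\leq1+\frac{C}{k^2},\label{eq:ratecvx}\\
1+e^{-\pi\sqrt{k}}&\leq\inf\ra\leq1+Ce^{-\pi\sqrt{k}},\label{eq:rateaff}
\end{align}
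where the infima are over all banks of $k$ filters.\\

Solving for $k$ gives the numbers of filters stated in Section~\ref{sec:introduction}. By Theorem 2, the slow rate in \eqref{eq:ratecvx} is caused by the convex constraint itself, and no better training rule for the weights can remove it.\\

\noindent
{\bf Proof:} We write $\langle\cdot\rangle$ for the mean over the unit circle $\zeta=e^{i\theta}$.

\emph{Lower bound in \eqref{eq:ratecvx}.} We have the expansion
\begin{equation}
H_j(\zeta)=1+(\alpha_j-\alpha)(\zeta+\alpha_j\zeta^2+\alpha_j^2\zeta^3+\cdots).\label{eq:series}
\end{equation}
The function $\omega\defi1+(\cos2\theta-\alpha\cos\theta)/2$ is nonnegative with $\langle\omega\rangle=1$, and \eqref{eq:series} gives $\langle\omega H_j\rangle=1+(\mu_j-\mu)^2/4$. Therefore, for $\vc\in\Delta$,
\[
\|R_{\mu,\vc}\|_\infty\geq\langle\omega R_{\mu,\vc}\rangle\geq1+\tfrac14\min_j(\mu_j-\mu)^2 .
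\]
Since $k$ intervals of length less than $1/k$ cannot cover $(0,1]$,
\begin{equation}
\sup_{0<\mu\leq1}\min_j|\mu_j-\mu|\geq\frac{1}{2k}.\label{eq:gap}
\end{equation}
Hence $\rc\geq(1+1/(16k^2))^2\geq1+1/(8k^2)$.

\emph{Upper bound in \eqref{eq:ratecvx}.} Take $s_j=(j/k)^2$. If $s\leq s_1$, then $\|H_1\|_\infty\leq1+k^{-2}$ by \eqref{eq:single}. Otherwise, let $s_j\leq s\leq s_{j+1}$, and let $i$ range over $\{j,j+1\}$. Choose probabilities $p_i$ with $\sum_ip_is_i^{-2}=s^{-2}$, and take $\vc\in\Delta$ with $c_i$ proportional to $p_i(1+s_i)^{-2}$ and all other entries zero. On the unit circle, with $A=|1-\zeta|^2$ and $D=|1+\zeta|^2$,
\[
|H_i|^2=\frac{(1+s_i)^2}{(1+s)^2}\cdot\frac{A+s^2D}{A+s_i^2D}.
\]
The function $\tau\mapsto1/(A+D/\tau)$ is concave, so the $p$-average of the second factor is at most $1$. By two more uses of Jensen's inequality,
\begin{align*}
|R_{\mu,\vc}|^2\leq\sum_ic_i|H_i|^2&\leq\frac{(1+s)^{-2}}{\sum_ip_i(1+s_i)^{-2}}\\
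&\leq\Big(\frac{1+\sum_ip_is_i}{1+s}\Big)^2 .
\end{align*}
Finally, $s\leq4s_i$ and $|s_i-s|\leq3j/k^2$, so that
\[
s_i-s+\frac{s^3}{2}(s_i^{-2}-s^{-2})=\frac{(s_i-s)^2(2s_i+s)}{2s_i^2}\leq\frac{27}{k^2}.
\]
Averaging gives $\sum_ip_is_i\leq s+27/k^2$. Thus $\rc\leq(1+27/k^2)^2$.

\emph{Lower bound in \eqref{eq:rateaff}.} Define
\[
B(\zeta)\defi\prod_{j=1}^k\frac{\zeta-\alpha_j}{1-\alpha_j\zeta},\qquad
b(s)\defi\prod_{j=1}^k\frac{|s-s_j|}{s+s_j}.
\]
Then $|B|=1$ on the unit circle, $B(1/\zeta)=1/B(\zeta)$ and $|B(\alpha)|=b(s)$. Also, $s\leq1-\alpha^2\leq4s$ for $s\leq1$. Following Newman \cite{newman}, we first show that, for any $s_1,\ldots,s_k>0$ and $\gamma>0$,
\begin{equation}
\max_{0<s\leq1}s^\gamma b(s)\geq e^{-\pi\sqrt{\gamma k}}.\label{eq:newman}
\end{equation}
Each factor of $b(e^{-v})$ is a translate of $|\tanh(v/2)|\leq 1$, and
\begin{equation}
\int_{-\infty}^\infty\ln|\tanh(v/2)|\,dv=-\frac{\pi^2}{2}.\label{eq:tanh}
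\end{equation}
If the maximum in \eqref{eq:newman} is $e^{-\ell}$, then $\ln b(e^{-v})\leq\gamma v-\ell$ for $v\geq0$. Integrating over $[0,\ell/\gamma]$ gives $-k\pi^2/2\leq-\ell^2/(2\gamma)$, which is \eqref{eq:newman}.

Now let $\mu$ lie outside the bank, $\vc\in\cA$, $R=R_{\mu,\vc}$ and $M=\|R\|_\infty\geq 1$. The function
\[
F(\zeta)\defi B(\zeta)\Big(M^2-R(\zeta)\sum_jc_j\frac{\zeta-\alpha}{\zeta-\alpha_j}\Big)
\]
is analytic on the closed unit disk, and $F(\alpha)=M^2B(\alpha)$. The sum equals $R(1/\zeta)$, so $|F|=M^2-|R|^2$ on the circle. Since $\langle|R|^2\rangle\geq|R(0)|^2=1$, we get $\langle|F|\rangle\leq M^2-1$. Cauchy's formula for $(1-\alpha\zeta)F(\zeta)$ at $\alpha$ gives $(1-\alpha^2)|F(\alpha)|\leq\langle|F|\rangle$, because $|1-\alpha\zeta|=|\zeta-\alpha|$ on the circle. Hence $M^2-1\geq s\,b(s)$, and \eqref{eq:newman} with $\gamma=1$ gives the bound.

\emph{Upper bound in \eqref{eq:rateaff}.} We claim that any bank with
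\begin{equation}
\max_{0<s\leq1}s\,b(s)\leq\epsilon\quad\text{and some}\quad s_j\in[300\epsilon,900\epsilon]\label{eq:cond}
\end{equation}
has $\ra\leq e^{1800\epsilon}$. For $s\leq300\epsilon$, the single filter in \eqref{eq:cond} suffices, by \eqref{eq:single}. So let $300\epsilon<s\leq 1$, with $\mu$ outside the bank. Then $b_0\defi B(\alpha)$ satisfies $0<|b_0|<1/300$. With $\sigma$ the sign of $b_0$, define
\[
q(\zeta)\defi\frac{1-b_0B(\zeta)}{1-\alpha\zeta}+\sigma\zeta\,\frac{B(\zeta)-b_0}{\zeta-\alpha}.
\]
Let $Q(\zeta)\defi\prod_j(1-\alpha_j\zeta)$. The second fraction is $p(\zeta)/Q(\zeta)$ for a real polynomial $p$ of degree at most $k-1$, and the first is $\zeta^{k-1}p(1/\zeta)/Q(\zeta)$. Thus $qQ$ is a real polynomial of degree at most $k$. Substitution also gives $q(1/\zeta)=\sigma q(\zeta)/B(\zeta)$.

We need a lower bound on $q(\alpha)$. The function $\beta(v)\defi B\big(\frac{1-se^{-v}}{1+se^{-v}}\big)$ is analytic and bounded by $1$ for $|\mathrm{Im}\,v|<\pi/2$. By Cauchy's estimate, $|\beta''|\leq8/\pi^2<1$ on the real line. By \eqref{eq:cond}, $|\beta(0)|\leq1/300$ and $|\beta(1/4)|\leq2/300$. Taylor's formula then gives $|\beta'(0)|\leq1/25+1/8$. Since $2\beta'(0)=(1-\alpha^2)B'(\alpha)$,
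\[
(1-\alpha^2)q(\alpha)=1-b_0^2+2\sigma\alpha\beta'(0)\geq\tfrac12 .
\]
Now put
\[
u(\zeta)\defi\frac{|b_0|\,q(\zeta)q(1/\zeta)}{q(\alpha)^2}=\frac{b_0\,q(\zeta)^2}{q(\alpha)^2B(\zeta)},
\]
so that $u(\alpha)=1$. On the circle, $|q|\leq3/|1-\alpha\zeta|$, and hence
\[
0\leq u\leq36|b_0|\frac{(1-\alpha^2)^2}{|1-\alpha\zeta|^2}\leq144|b_0|\leq\tfrac12 .
\]
Taking the mean gives $\langle u\rangle\leq36(1-\alpha^2)|b_0|\leq144\epsilon$.

The function $(1-u(\zeta))Q(\zeta)Q(1/\zeta)$ is a positive cosine polynomial of degree at most $k$. By the Fej\'er--Riesz theorem, it equals $h(\zeta)h(1/\zeta)$ for a real polynomial $h$ of degree at most $k$ with no zeros in $|\zeta|\leq1$. Multiplying by $\zeta^k$ and using $u(\alpha)=1$ shows that the polynomial $\zeta^kh(1/\zeta)$ vanishes at $\alpha$. Therefore, $h=(1-\alpha\zeta)g$ with $\deg g\leq k-1$. By a dimension count, $g/Q$ is a linear combination of the functions $1/(1-\alpha_j\zeta)$. It follows that $h/(h(0)Q)=R_{\mu,\vc}$ for some $\vc$, and $\vc\in\cA$ because the value at $0$ is $1$. On the circle, $|R_{\mu,\vc}|^2=(1-u)/h(0)^2$. Since $\ln|h/Q|$ is harmonic in the disk,
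\[
\ln h(0)^2=\langle\ln(1-u)\rangle\geq-2\langle u\rangle\geq-288\epsilon .
\]
Thus $\|R_{\mu,\vc}\|_\infty^2\leq e^{288\epsilon}$, and the claim is proved.

Ganelius' theorem, in the form \cite[Theorem 4.2]{tanaka} with exponent $1$, states that for all large $N$ there are $s_1,\ldots,s_N\in(0,1)$ with
\[
\max_{0\leq s\leq1}s\prod_{j=1}^N\frac{|s-s_j|}{s+s_j}\leq C_0e^{-\pi\sqrt{N}},
\]
where $C_0$ is an absolute constant. We take $N=k-1$ and $\epsilon=2C_0e^{-\pi\sqrt{k-1}}$, add the point $s_k=600\epsilon$, and perturb the points slightly if they are not distinct. Then \eqref{eq:cond} holds, which proves the bound for large $k$. The remaining values of $k$ are covered by enlarging $C$. $\Box$\\

The weights of a convex mixture are fixed before the current outputs are seen. The next lemma shows that a polynomial lower bound survives even if the weights may depend on these outputs. To reach the rate in \eqref{eq:rateaff}, a mixture must sometimes extrapolate beyond all of its constituents.\\

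\noindent
{\bf Lemma 2:} A mixture whose estimate, before clipping, always lies between the smallest and the largest entry of $\vz(t)$ cannot achieve a ratio smaller than $1+1/(32k^4)$.\\

\noindent
{\bf Proof:} We repeat the proof of Theorem 2, with $\nu$ uniform on $\zeta=re^{i\theta}$ and a different distribution having the second moments $\Sigma$. Let $\Lambda$ be the Gram matrix of $f-H_0,\ldots,f-H_k$. Let $v_j$ be the inner product of $f-H_j$ with $(e^{2i\theta}-r\alpha e^{i\theta})/\sqrt2$, a function of norm at most $1$. Then $\vv$ is real, $\Lambda\succeq\vv\vv^T$, and \eqref{eq:series} gives $v_0-v_j=r^2(\mu_j-\mu)^2/\sqrt2$.

With probability $1/2$, let $(Z_0,\ldots,Z_k)^T=\sqrt2\,\vv$. Otherwise, draw this vector from a bounded distribution with second moment matrix $2(\Lambda-\vv\vv^T)$. Let $V_0$ be an independent fair sign, and let $U=Z_0+V_0$. Each $f-H_j$ vanishes at $0$ and is thus orthogonal to $H_0=1$. Hence the second moments are $\Sigma$, and \eqref{eq:pos} holds.

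On the first event, $Z_0-Z_j=r^2(\mu_j-\mu)^2$ for all $j\geq1$. Given the past, the expected loss of the mixture in each step is therefore at least
\[
\eta^2\Big(1+\tfrac12r^4\min_{j\geq1}(\mu_j-\mu)^4\Big).
\]
We extract an individual signal as before, let $r\uparrow1$ and use \eqref{eq:gap}. $\Box$\\

So far, the filters have run independently and the mixture has not seen the inputs. We now remove both restrictions. Fix $d$ and the horizon $n$. A \emph{deterministic algorithm with $S$ bits} keeps one of at most $2^S$ states between samples. Its estimate is an arbitrary function of $t$, the state and $\vx(t)$. Its next state is an arbitrary function of these and $y(t)$.\\

\noindent
{\bf Theorem 4:} (a) For all $d\geq1$ and $n\geq2$, a finite precision mixture of $O(\ln^2n)$ LMS filters, with $O(d\ln^2n\,\ln(nd)+\ln^5n)$ bits in total, satisfies $L_n(\hat{y},y)\leq L_n^*+O(Y^2\ln^3n)$ on every signal. The implied constants are absolute.

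(b) There are absolute constants $c_0,\epsilon_0>0$ such that the following holds for $0<\epsilon\leq\epsilon_0$, $d\geq1$ and $n\geq d/\epsilon$. If a deterministic algorithm with $S$ bits satisfies
\begin{equation}
L_n(\hat{y},y)\leq(1+\epsilon)L_n^*+\epsilon Y^2d\label{eq:goal}
\end{equation}
on every signal of dimension $d$, then $S\geq c_0\,d\ln^3(1/\epsilon)$.\\

To compare the two parts, fix $\gamma\in(0,1/2)$, let $d^{1+\gamma}\leq n\leq d^{1/\gamma}$ with $d$ large, and take $\epsilon=d^{-\gamma}$. Then $O(d\ln^3n)$ bits give regret $O(Y^2\ln^3n)$, while even the much larger regret $Y^2d^{1-\gamma}$ requires $\Omega(d\ln^3n)$ bits, with a constant depending on $\gamma$. The lower bound uses a single input sequence, namely a finite impulse train passing through a tapped delay line.\\

\noindent
{\bf Proof:} By scaling, we take $Y=1$. We write $b_i$ for the product $b$ with its $i$th factor omitted.

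(a) We may assume that $n$ is large. Let $p=\lceil2\ln n\rceil$, $k=p^2$ and $s_j=e^{-j/p}$. If $0\leq v\leq p$, then at least $p$ of the numbers $j/p$ are within distance $1$ of $v$, so $b(e^{-v})\leq\tanh(1/2)^p\leq1/n$. If $v>p$, then $e^{-v}\leq1/n$. Hence \eqref{eq:cond} holds with $\epsilon=1/n$. By \eqref{eq:energy}, $L_n(\hat{y}_\mu,y)\leq4n$ for $\mu\leq1$. Thus, by \eqref{eq:transfer}, each $\mu\in(0,1]$ has a vector $\vc\in\cA$ with $\|R_{\mu,\vc}\|_\infty\leq2$ and
\begin{equation}
L_n(\vc^T\vz,y)\leq L_n(\hat{y}_\mu,y)+O(1).\label{eq:close}
\end{equation}

We next bound $\vc$. For $s\leq300/n$, it is a unit vector. For larger $s$, the function $B(\zeta)\sum_jc_j/(\zeta-\alpha_j)$ is analytic in the disk, and its modulus on the circle is $|R_{\mu,\vc}|/|1-\alpha\zeta|\leq2n$. Evaluating it at $\alpha_j$ gives $|c_j|\,b_j(s_j)\leq2n$. By \eqref{eq:tanh} and the monotonicity of $\tanh$,
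\[
b_j(s_j)\geq\prod_{i\geq1}\tanh^2\frac{i}{2p}\geq e^{-p\pi^2/2}.
\]
So $\|\vc\|_1\leq M$ for a number $M=n^{O(1)}$ that does not depend on $\mu$.

Put $\delta=1/(nM)$. After each update, we round all filter weights to multiples of $\delta/(n\sqrt{d})$. The matrices $I-\mu_j\vx(t)\vx(t)^T$ have norm at most $1$. Hence the weight vectors stay within $\delta$ of their exact values and have norm $O(n)$. We round the filter outputs and $y(t)$ toward zero to multiples of $\delta$, run \eqref{eq:vaw} on these data with $a=M^{-2}$, and clip the estimate to $[-1,1]$. Rounding changes each error of the combination $\vc$ by at most $3/n$, and so changes its loss, which is $O(n)$, by $O(1)$. Replacing the rounded desired samples by the true ones changes the loss of the clipped estimate by $O(1)$. By \eqref{eq:vawbound} and \eqref{eq:close}, the regret is $O(k\ln n)$. The state consists of $kd$ weights of $O(\ln(nd))$ bits each, and of the $O(k^2)$ entries of the two sums in \eqref{eq:vaw}, which take $O(\ln n)$ bits each.

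(b) The idea is to write independent information into the weights of $k$ different LMS filters at a small cost in loss, and then to test whether the algorithm has kept it. Let $k=\lfloor\ln^2(1/\epsilon)/100\rfloor$ and $J\defi e^{\pi\sqrt{2k}}\leq\epsilon^{-0.45}$. Choose $s_1,\ldots,s_k\in(0,1]$ to maximize
\[
\prod_is_i^{1/2}\prod_{i<j}\frac{|s_i-s_j|}{s_i+s_j}.
\]
The maximum exists, since the product tends to $0$ when some $s_i\to0$. Each $s_i$ maximizes $s^{1/2}b_i(s)$, so \eqref{eq:newman} gives $s_ib_i(s_i)^2\geq1/J$.

With the scalar input $1$, the weights of the $k$ filters after $N$ samples are $\Phi\vy$. Here $\vy$ lists the desired samples in reverse order, and $\Phi_{im}=\mu_i\alpha_i^m$ for $0\leq m<N$. As $N\to\infty$, $\Phi\Phi^T$ increases to the matrix $\Psi_{ij}=2s_is_j/(s_i+s_j)$. Cauchy's determinant formula gives
\[
(\Psi^{-1})_{ii}=\frac{1}{s_ib_i(s_i)^2}\leq J,
\]
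so $\lambda_{\min}(\Psi)\geq1/(kJ)$. Since $0\leq\alpha_i\leq e^{-2s_i}$, the trace of $\Psi-\Phi\Phi^T$ is $\sum_is_i\alpha_i^{2N}\leq k/(2N)$. For $N=\lceil k^2J\rceil$, we obtain $\lambda_{\min}(\Phi\Phi^T)\geq1/(2kJ)$. Therefore, every vector in $[-\eta,\eta]^k$ equals $\Phi\vy$ for some $\vy$ with $\|\vy\|^2\leq2k^2J\eta^2$. We set
\[
A\defi8k^2J+1,\qquad\chi\defi2^{-S/(kd)},\qquad\eta\defi\frac{\chi}{4A},
\]
so that $\|\vy\|\leq1$. If $\epsilon_0$ is small, then $N+1\leq A\leq\epsilon^{-1/2}$, and in particular $(N+1)d\leq n$.

The input sweeps $N+1$ times through the $d$ unit vectors. Afterwards, both the input and the desired signal are zero. The coordinates of an LMS filter then evolve separately. Thus, for each array $(\va_1,\ldots,\va_k)$ with $\va_i\in[-\eta,\eta]^d$, we can fix desired samples for the first $N$ sweeps after which $\vw_{\mu_i}=\va_i$ for all $i$. By \eqref{eq:energy}, each of these filters loses at most $(A-1)\eta^2d$ in these sweeps.

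We group the arrays by the state of the algorithm after $N$ sweeps. For each group and each $i$, take the closed convex hull of the vectors $\va_i$ that occur in the group. The products of these hulls, one product for each group, cover $[-\eta,\eta]^{kd}$. Hence, for some group and some $i$, the hull $K$ satisfies $\vol(K)\geq(2\eta\chi)^d$.

For $\vec{\xi}\in\{\pm1\}^d$, let $h(\vec{\xi})\defi\max_{\va\in K}\va^T\vec{\xi}$, and let $\bar{h}$ be the average of $h$ over all $\vec{\xi}$. We bound $\bar{h}$ by the classical symmetrization argument for Urysohn's inequality. The Minkowski average $2^{-d}\sum_{\vec{\xi}}\mathrm{diag}(\vec{\xi})K$ has support function $\bar{h}$ at every sign vector, so it lies in the $\ell_1$ ball of radius $\bar{h}$. By the Brunn--Minkowski inequality, its volume is at least $\vol(K)$. Thus $(2\bar{h})^d/d!\geq(2\eta\chi)^d$, which gives $\bar{h}\geq\eta\chi d/e$.

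In the last sweep, the desired samples are the entries of $\vec{\xi}$. The loss $\ell(\vec{\xi})$ of the algorithm in this sweep is the same for all arrays in the group. Its average over $\vec{\xi}$ is at least $d$, since each sign is revealed after the estimate is made. So some $\vec{\xi}$ has $\ell(\vec{\xi})+2h(\vec{\xi})\geq d+2\eta\chi d/e$. As $2/e>1/2$, some array in the group has
\[
\ell(\vec{\xi})+2\va_i^T\vec{\xi}\geq d+\eta\chi d/2 .
\]
In this sweep, the filter $\mu_i$ loses $\|\vec{\xi}-\va_i\|^2\leq d-2\va_i^T\vec{\xi}+\eta^2d$. On the resulting signal, we therefore have
\[
L_n(\hat{y},y)-L_n(\hat{y}_{\mu_i},y)\geq\frac{\eta\chi d}{2}-A\eta^2d=\frac{\chi^2d}{16A},
\]
while $L_n(\hat{y}_{\mu_i},y)\leq(1+2\eta+A\eta^2)d\leq2d$. By \eqref{eq:goal}, the left side is at most $3\epsilon d$. Hence $\chi^2\leq48\epsilon^{1/2}$, that is,
\[
S\geq\frac{kd}{2\ln2}\Big(\frac12\ln\frac1\epsilon-\ln48\Big).
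\]
For small $\epsilon_0$, this is at least $c_0\,d\ln^3(1/\epsilon)$. $\Box$

\section{Conclusion}
\label{sec:conclusion}
We compared mixtures of independently running LMS filters with the LMS filter whose step size in $(0,1]$ is tuned in hindsight, on bounded individual sequences. For every bank, the optimal asymptotic loss ratios of general and convex mixtures are given exactly by \eqref{eq:rho}. With $k$ optimally placed filters, the excess ratio is of order $k^{-2}$ under the convex constraint and of order $e^{-\pi\sqrt{k}}$ without it. For horizons between $d^{1+\gamma}$ and a fixed power of $d$, no deterministic algorithm attains polylogarithmic regret with a smaller order of memory than the unconstrained mixture. We did not optimize the constants in Theorem 3, so a small bank is better assessed by evaluating \eqref{eq:rho} directly. The signals in Theorem 2 use general input vectors, and the exact ratios for tapped delay line inputs remain open, as does the memory required by randomized algorithms.

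\end{document}
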